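# Stable off-policy REINFORCE with bounded weights is Relative Trajectory Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy fine-tuning of generative models often combines REINFORCE with importance weights that are clipped, tempered or self-normalized. With KL regularization and a batch baseline, the tilted target is a fixed point whatever the weights. We determine when this fixed point is stable. For every batch size $N\ge2$, a rule with bounded or sublinear weights is stable on all problems if and only if it is a weighted Relative Trajectory Balance (RTB) update with the optimal normalizing constant. With the usual mean baseline and no growth restriction, a weight $f(\rho)$ of the importance ratio is stable if and only if $\sqrt{f(\rho)}$, $\sqrt{a_0}$ and $\sqrt{a_1\rho}$ satisfy the triangle inequalities for two constants $a_0,a_1$. Thus clipping the ratio from below is safe, whereas clipping it from above or tempering it is not. In particular, the off-policy REINFORCE algorithm reported to match RTB on an illustrative task can converge to the wrong temperature, and can be repelled by the target even with tabular policies.

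## 1 Introduction

Reinforcement Learning (RL) with KL regularization is a standard way to steer a pretrained generative model towards a tilted distribution. Relative Trajectory Balance (RTB; Venkatraman et al., 2024) does this from off-policy data without importance weights, and Deleu et al. (2025) identified it with Trust-PCL (Nachum et al., 2018). They also matched RTB on a two-dimensional task with an off-policy version of REINFORCE (Williams, 1992). That algorithm subtracts the mean reward of the batch and uses self-normalized importance ratios raised to the power $1/T$, where $T$ is the horizon. Similar weights are used for language models in GSPO (Zheng et al., 2025).

This algorithm lies between two sound methods. The exponent $0$ gives the log-variance form of RTB (Richter et al., 2020; Tang et al., 2025). The exponent $1$, without self-normalization, gives the true policy gradient up to a constant. *Is anything in between sound?* Existing characterizations do not answer this question. Cao et al. (2026) characterize the updates for which the optimal policy is stationary. Marek and Ryabinin (2026), Han and Hu (2026) and Liu (2026) study invariance to constant shifts of the reward. The algorithm has both properties for every exponent.

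In this paper, we give necessary and sufficient conditions for the target to be a *stable* fixed point. They provide a converse to the known equivalences between REINFORCE and RTB: once the weights are bounded, stability forces the algorithm to be a weighted form of RTB.

## 2 Background

A sequential generative model $\pi_\phi$ samples a trajectory $\tau=(s_0,\dots,s_T)$ from a fixed initial state. Given a prior, an energy $\mathcal E$ and a temperature $\alpha>0$, the optimum of KL-regularized RL is

$$\pi^\star(\tau)=\pi_{\rm prior}(\tau)\exp(-\mathcal E(s_T)/\alpha)/Z^\star .$$

We assume that $\pi^\star=\pi_{\phi^\star}$ for some $\phi^\star$, and that all policies have full support. The regularized reward is

$$r_\phi(\tau)=-\mathcal E(s_T)-\alpha\log\frac{\pi_\phi(\tau)}{\pi_{\rm prior}(\tau)}=\alpha\log Z^\star-\alpha\log\frac{\pi_\phi(\tau)}{\pi^\star(\tau)}.\tag{1}$$

### 2.1 Off-policy REINFORCE with KL regularization

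Fix $N\ge2$ and draw $\tau_1,\dots,\tau_N$ independently from a behavior policy $\pi_b$. Let $r_n=r_\phi(\tau_n)$ and $\rho_n=\pi_\phi(\tau_n)/\pi_b(\tau_n)$. A *rule* moves $\phi$ in the direction

$$g=\sum_{n=1}^N c_n(\rho,r)\,\nabla_\phi\log\pi_\phi(\tau_n),\qquad c_n=w_n\,(r_n-b).\tag{2}$$

The weights $w_n\ge0$ and the baseline $b$ may depend on all the ratios and rewards of the batch. We require $c$ to be continuous, to be equivariant under permutations of the batch, and to satisfy

$$c(\rho,\lambda r+\lambda'\mathbf 1)=\lambda\,c(\rho,r)\qquad(\lambda\ge0,\ \lambda'\in\mathbb R).\tag{3}$$

Up to a constant factor, Algorithm 2 of Deleu et al. (2025) is the rule

$$w_n=\frac{\rho_n^{1/T}}{\sum_m\rho_m^{1/T}},\qquad b=\bar r=\frac1N\sum_m r_m.\tag{4}$$

By (1) and (3), every rule has $g=0$ on every batch at $\phi^\star$. We study the *mean flow* $\dot\phi=F(\phi)=\mathbb E[g]$ around this point.

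We call a rule **stable** if $\phi^\star$ is Lyapunov stable for the mean flow on every problem with finitely many trajectories, for every fixed $\pi_b$ and every log-linear family

$$\pi_\phi(\tau)\propto\pi^\star(\tau)\exp\langle\phi-\phi^\star,\psi(\tau)\rangle .\tag{5}$$

This asks only that solutions starting close enough to the target stay close to it. Appendix A shows that it is equivalent to a global property: on every such problem, $\|\phi-\phi^\star\|$ never increases.

### 2.2 Weighted Relative Trajectory Balance

The RTB residual is $\Delta_{\rm RTB}(\tau;\phi,Z)=r_\phi(\tau)/\alpha-\log Z$. Writing $\mathrm{sg}$ for the stop-gradient operator, define

$$\mathcal L_w(\phi,Z)=\frac12\sum_n \mathrm{sg}(w_n)\,\Delta^2_{\rm RTB}(\tau_n;\phi,Z).$$

Every rule satisfies $g=-\alpha\nabla_\phi\mathcal L_w$ at the value $\log Z=b/\alpha$. What distinguishes RTB is that $Z$ is fitted with the same loss as $\phi$. We therefore say that a rule is **weighted RTB** if, on every batch, $\log Z=b/\alpha$ minimizes $\mathcal L_w(\phi,\cdot)$. This is equivalent to

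$$\sum_n w_n(r_n-b)=0.\tag{6}$$

In that case, $g=-\alpha\nabla_\phi\min_Z\mathcal L_w(\phi,Z)$.

## 3 Equivalence between stability and RTB

Importance weights are usually modified to limit their growth. We call a rule *sublinear* if

$$|c_n(\rho,r)|\le\omega\big(\max_m\rho_m\big)\max_m|r_m|$$

for some nondecreasing $\omega$ with $\omega(x)/x\to0$ as $x\to\infty$. If the baseline lies between the smallest and largest rewards, this includes all self-normalized weights, all bounded weights, and all powers $\rho^\beta$ with $0\le\beta<1$.

**Proposition 1 (Equivalence stability – RTB).** *A sublinear rule is stable if and only if it is weighted RTB. If it is not, then the target is unstable on a problem with one parameter and $N+2$ trajectories, in which $\pi_b=\pi_{\rm prior}$ is arbitrarily close to $\pi^\star$ in total variation.*

The proof is in Appendix B. When (6) fails, the update depends on the mean of $\psi$ under the learner. This mean can be dominated by a trajectory that $\pi_b$ rarely produces, and sublinear weights are too small to compensate when that trajectory does appear.

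It follows that (4) is not stable for any $T\ge1$ and $N\ge2$. With its weights, the only stable baseline is $b=\sum_nw_nr_n$. This baseline is well known: it arises by differentiating a self-normalized estimate of the return (see Doerr et al., 2019), and in the pairwise-weighted updates of Yao et al. (2025). What is new here is that it is necessary.

This result differs from that of Cao et al. (2026, Proposition 1), whose stationarity condition leaves the weights unconstrained once the baseline equals the optimal soft value at the target. It also differs from Theorem 2.1 of Liu (2026), which ties token weights to the centering of the *score* by requiring shift invariance. All our rules are stationary and shift invariant, including the unstable ones. Divergence caused by predominantly negative off-policy advantages is studied by Huo et al. (2026). Here the instability occurs at the exact optimum, where all advantages vanish.

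The growth condition cannot be dropped, since exact importance sampling is stable and violates (6). For pointwise weights and the mean baseline, we can describe all the stable rules.

**Proposition 2 (Triangle condition).** *Let $f:(0,\infty)\to[0,\infty)$ be continuous. The rule $w_n=f(\rho_n)/N$, $b=\bar r$ is stable if and only if there are constants $a_0,a_1\ge0$ such that*

$$\big|\sqrt{a_0}-\sqrt{a_1\rho}\,\big|\le\sqrt{f(\rho)}\le\sqrt{a_0}+\sqrt{a_1\rho}\qquad\text{for all }\rho>0.\tag{7}$$

*Otherwise, the target is unstable on a problem with one parameter and at most four trajectories.*

The proof is in Appendix C. The condition is easy to check, because it forces $a_0=f(0^+)$ and $a_1=\lim_{\rho\to\infty}f(\rho)/\rho$. For thresholds $0<\ell<L$, it gives the following.

| Weight $f(\rho)$ | Method | Stable |
|---|---|---|
| $1$ | RTB | yes |
| $\rho$ | exact importance sampling | yes |
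| $\rho^\beta$, $0<\beta<1$ | tempering, length normalization | no |
| $\min(\rho,L)$ | truncation (Ionides, 2008) | no |
| $\min(\max(\rho,\ell),L)$ | two-sided clipping | no |
| $\max(\rho,\ell)$ | clipping from below | yes |

The last row shows that stable rules are not limited to mixtures $a_0+a_1\rho$ of RTB and importance sampling. However, every nonconstant stable $f$ grows linearly, and so retains the upper tail of the importance ratio.

If a rule is discontinuous at finitely many ratio thresholds, the necessary conditions in both propositions still hold away from those thresholds. Proposition 1 therefore also rules out the clipped GSPO update at a fixed length $T\ge2$, when it uses the reward (1) without dividing by the standard deviation.

### 3.1 Reinterpreting the empirical success of off-policy REINFORCE

The counterexamples above use adversarial features, much like those of Baird (1995) for temporal-difference learning. We now show that (4) also fails on ordinary models.

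Consider first the diffusion sampler

$$x_0=0,\qquad x_{t+1}\sim\mathcal N(x_t+\phi,1),\qquad \mathcal E(x_T)=-x_T,\qquad\pi_b=\pi_{\rm prior}=\pi_{\phi=0}.\tag{8}$$

The target at temperature $\alpha$ has drift $\phi^\star=1/\alpha$.

**Proposition 3 (Minimum temperature).** *Apply (4) to (8), starting from the prior, with $T\ge4$ and $N\ge2$. There is a constant $\alpha_c=\alpha_c(T,N)>0$, with*

$$1-3/T<\alpha_c^2\le1+1/T,$$

*such that the mean flow converges to the tilted distribution at temperature $\max(\alpha,\alpha_c)$.*

*If $\alpha^2\le1-3/T$, then the stochastic iterates $\phi_{k+1}=\phi_k+\eta_kg_k$ converge to the target with probability zero, for all deterministic steps $\eta_k>0$ with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Almost surely, they are unbounded or converge to a wrong drift.*

The mean flow thus stops at a KL divergence of about half a nat per step from the behavior policy, however large the batch. With the same behavior policy, the mean flow of RTB reaches the target at every temperature, and so does that of (4) with the weighted baseline. The proofs are in Appendix D.

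Tabular policies do not remove the problem. Consider a finite layered MDP with one softmax logit per transition, and fix one logit per state to zero. Let $\pi_b$ be Markov, and let

$$q(\tau)\propto\pi^\star(\tau)^{1/T}\pi_b(\tau)^{1-1/T}.$$

This law is Markov too, since it is proportional to a product of edge weights. Writing $\nu(s)$ for the probability that a policy $\nu$ visits $s$, define

$$\chi=1+\sum_{s\text{ nonterminal}}\frac{\pi^\star(s)\pi_b(s)}{q(s)}\left(\sum_{s'}\frac{\pi^\star(s'\mid s)\,\pi_b(s'\mid s)}{q(s'\mid s)}-1\right).\tag{9}$$

**Proposition 4 (Tabular instability).** *If $\chi<0$, then for all sufficiently large $N$ the Jacobian of the mean flow of (4) at $\phi^\star$ has a positive real eigenvalue. Without self-normalization, this holds for every $N\ge2$. The conclusion persists under any positive definite preconditioner, including the inverse Fisher information. It also holds if $\pi_b$ depends smoothly on $\phi$, with $\chi$ evaluated at $\phi^\star$.*

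For an example, take states $(x,t)$ with $x\in\{1,\dots,K\}$, and allow every transition between consecutive layers. Suppose that $\pi^\star$ and $\pi_b$ draw their $T$ symbols independently from $p$ and $m$ respectively. Appendix E shows that

$$\chi=\Gamma\,\big(1-(T-1)(1-\Gamma)\big),\qquad \Gamma=\Big(\sum_xp_x^{1/T}m_x^{1-1/T}\Big)\Big(\sum_xp_x^{1-1/T}m_x^{1/T}\Big).\tag{10}$$

For $T=3$, $p=(8/9,1/9)$ and $m=(1/9,8/9)$, we get $\chi=-4/81$. Under $\varepsilon$-uniform exploration we have $m=(1-\varepsilon)p+\varepsilon/K$, and for $T\ge2$ the quantity $\Gamma$ tends to $1-\varepsilon(1-1/K)$ as $p$ tends to a point mass. Sufficiently concentrated targets are therefore unstable whenever $(T-1)\,\varepsilon\,(1-1/K)>1$.

These results are compatible with the experiment of Deleu et al. (2025). Diffusion samplers often learn only the mean of each Gaussian kernel and explore by inflating its variance (Sendera et al., 2024). Appendix F shows that a symmetry of this scheme excludes unstable eigenvalues at a realizable target. Success in that setting does not imply that (4) is stable with other behavior policies.

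## 4 Conclusion

Under KL regularization, a wide range of off-policy updates have the correct fixed point, but stability is much more restrictive. We showed that among sublinear rules it singles out weighted RTB, and that among pointwise weights with the mean baseline it is equivalent to a triangle condition. In practice, this suggests computing the baseline with the same weights that multiply the advantages.

Our results concern trajectory-level weights and realizable targets. They do not classify token-level weights or standardized advantages. They also leave open the stability of (4) for tabular softmax policies on trees, where (9) telescopes to a positive number.

# Appendix

## A A criterion for stability

In this section, we reduce stability to an inequality. Let $\pi,\mu$ be positive distributions on a finite set, and let $u$ be a function on that set. For a batch drawn from $\mu$, write $u_n=u(\tau_n)$, $\mathbf u=(u_n)_n$ and $\rho_n=\pi(\tau_n)/\mu(\tau_n)$. Define

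$$Q(\pi,\mu,u)=\mathbb E\Big[\sum_nc_n(\rho,\mathbf u)\,(u_n-\mathbb E_\pi u)\Big].$$

**Lemma 1.** *A rule is stable if and only if $Q(\pi,\mu,u)\ge0$ for all $\pi,\mu,u$. In that case, $\|\phi-\phi^\star\|$ is nonincreasing along every solution of the mean flow for (5). If $Q(\pi,\mu,u)<0$, then the target is unstable on a one-parameter problem with $\pi^\star=\pi$ and $\pi_b=\pi_{\rm prior}=\mu$.*

*Proof.* In the family (5), let $u_\phi=-\langle\phi-\phi^\star,\psi\rangle$. By (1), the function $r_\phi-\alpha u_\phi$ is constant. Moreover,

$$\langle\phi-\phi^\star,\nabla_\phi\log\pi_\phi\rangle=-(u_\phi-\mathbb E_{\pi_\phi}u_\phi).$$

Using (3), we obtain

$$\frac{d}{dt}\frac12\|\phi-\phi^\star\|^2=\langle\phi-\phi^\star,F(\phi)\rangle=-\alpha\,Q(\pi_\phi,\pi_b,u_\phi).\tag{11}$$

If $Q$ is always nonnegative, this proves monotonicity and hence stability.

Now suppose that $Q(\pi,\mu,u)<0$. Take an MDP that chooses an outcome at its first step and then moves deterministically until time $T$. Set $\pi_b=\pi_{\rm prior}=\mu$ and $\mathcal E=-\alpha\log(\pi/\mu)$, so that $\pi^\star=\pi$. Take $\psi=-u$ and $\phi^\star=0$. For $\phi>0$, equations (3) and (11) give

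$$F(\phi)=-\alpha\phi\,Q(\pi_\phi,\mu,u).$$

By continuity, this is positive on some interval $(0,\phi_0]$. Every solution starting in that interval reaches $\phi_0$, so the target is unstable. ∎

The last step uses continuity of $c$ only near the ratios $\pi/\mu$ of the counterexample. In Appendices B and C, all ratios can be chosen outside any given finite set. This gives the extension to discontinuous rules stated in Section 3.

## B Stable sublinear rules are weighted RTB

We prove Proposition 1. If (6) holds, then $\sum_nc_n=0$, so we may replace $\mathbb E_\pi u$ by $b$ inside the definition of $Q$. Hence

$$Q=\mathbb E\Big[\sum_nw_n(u_n-b)^2\Big]\ge0,$$

and the rule is stable by Lemma 1.

Conversely, let $D=\sum_nc_n$, and suppose that $D(\rho^\circ,r^\circ)\ne0$ for some $\rho^\circ,r^\circ$. By equivariance, $D$ is symmetric in the $N$ pairs $(\rho_n,r_n)$.

**Step 1: a distribution under which $D$ has nonzero mean.** Fix $\delta\in(0,1)$. Give each outcome $i=1,\dots,N$ the ratio $\rho(i)=\rho_i^\circ$ and the value $u(i)=r_i^\circ$. Add an outcome $0$ with $\rho(0)\in(1-\delta,1)$ and $u(0)=0$.

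For a distribution $p$ on $\{0,\dots,N\}$, let $P(p)$ be the expectation of $D(\rho,\mathbf u)$ for a batch drawn from $p$. As in the classical argument of Halmos (1946), $P$ is a homogeneous polynomial of degree $N$. Its coefficient of $p_1\cdots p_N$ is $N!\,D(\rho^\circ,r^\circ)\neq0$. It therefore cannot vanish on a nonempty relatively open subset of the simplex. Since $\rho(0)<1$, we can choose a positive $p$ such that

$$p_0>1-\delta,\qquad\bar\rho:=\sum_ip_i\rho(i)<1,\qquad P(p)\ne0.$$

**Step 2: a rarely sampled outcome.** Add a last outcome $*$ with $u(*)=M$. For $\epsilon\in(0,1)$, define

$$\begin{aligned}\mu_\epsilon(i)&=(1-\epsilon)p_i,&\mu_\epsilon(*)&=\epsilon,\\ \pi_\epsilon(i)&=(1-\epsilon)p_i\rho(i),&\pi_\epsilon(*)&=1-(1-\epsilon)\bar\rho.\end{aligned}$$

These are positive distributions. Their ratio is $\rho(i)$ at $i$, and lies in $(1,1/\epsilon)$ at $*$. Their total variation distance is

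$$\sum(\mu_\epsilon-\pi_\epsilon)_+\le p_0(1-\rho(0))+(1-p_0)\le2\delta.$$

A batch contains $*$ with probability at most $N\epsilon$. For fixed $M$, such batches contribute $O(\epsilon\,\omega(1/\epsilon))$ to $Q$, which tends to zero by sublinearity. Therefore

$$\lim_{\epsilon\to0}Q(\pi_\epsilon,\mu_\epsilon,u)=\mathbb E_{p}\Big[\sum_nc_n(\rho,\mathbf u)u_n\Big]-P(p)\Big(\sum_ip_i\rho(i)u(i)+(1-\bar\rho)M\Big).$$

The right side is affine in $M$ with nonzero slope. Choose $M$ to make it negative, and then choose $\epsilon$ small enough that $Q<0$. Lemma 1 gives the required problem with $N+2$ trajectories. ∎

## C The triangle condition

We prove Proposition 2. Let $x=u-\mathbb E_\mu u$ and $y=u-\mathbb E_\pi u$. Conditionally on $\tau_n$, the mean of $u_n-\frac1N\sum_m u_m$ is $\frac{N-1}Nx(\tau_n)$. Thus

$$Q(\pi,\mu,u)=\frac{N-1}N\,\mathbb E_\mu[f(\rho)\,xy].\tag{12}$$

Given $a_0,a_1\ge0$, consider the quadratic form

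$$\begin{aligned}B_\rho(x,y)&=f(\rho)\,xy+(x-y)(a_0x-a_1\rho y)\\&=a_0x^2+\big(f(\rho)-a_0-a_1\rho\big)xy+a_1\rho\,y^2.\end{aligned}$$

It is positive semidefinite if and only if $|f(\rho)-a_0-a_1\rho|\le2\sqrt{a_0a_1\rho}$, which is (7).

**Sufficiency.** The function $x-y$ is constant, and $\mathbb E_\mu[x]=\mathbb E_\mu[\rho y]=0$. Under (7), it follows that

$$\mathbb E_\mu[f(\rho)xy]=\mathbb E_\mu[B_\rho(x,y)]\ge0.$$

The rule is stable by (12) and Lemma 1.

**Necessity.** We use a separation argument in the style of the S-lemma (Pólik and Terlaky, 2007). Let $\mathcal C\subset\mathbb R^4$ be the set of finite nonnegative combinations of the vectors

$$v(\rho,x)=\big(x,\ \rho(1-x),\ \rho-1,\ f(\rho)\,x(x-1)\big),\qquad\rho>0,\ x\in\mathbb R.$$

Let $e=(0,0,0,-1)$. We show that $e\in\mathcal C$ gives a counterexample, and that $e\notin\mathcal C$ gives (7).

Suppose that $e\in\mathcal C$. By Carathéodory's theorem for cones, $e$ is a positive combination of at most four vectors $v(\rho_i,x_i)$. Normalize the coefficients to a distribution $\mu$, and set $\pi_i=\mu_i\rho_i$ and $u(i)=x_i$. The third coordinate shows that $\pi$ is a distribution. The first two give $\mathbb E_\mu u=0$ and $\mathbb E_\pi u=1$. The fourth then gives $Q<0$ by (12), and Lemma 1 applies.

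Suppose instead that $e\notin\mathcal C$. In finite dimension, a point outside a convex set can be weakly separated from it. Since $\mathcal C$ is a cone, there is a nonzero linear functional that is nonnegative on $\mathcal C$ and nonpositive at $e$. Write its coefficients as $(a_0,a_1,\lambda,\theta)$, so that $\theta\ge0$ and

$$a_0x+a_1\rho(1-x)+\lambda(\rho-1)+\theta f(\rho)\,x(x-1)\ge0\qquad\text{for all }\rho,x.\tag{13}$$

Taking $x=0$ and $\rho\to0$ gives $\lambda\le0$. Taking $x=1$ and $\rho\to\infty$ gives $\lambda\ge0$. Hence $\lambda=0$, and the same two values of $x$ give $a_1\ge0$ and $a_0\ge0$.

If $\theta=0$, the left side of (13) is affine in $x$, so its slope $a_0-a_1\rho$ must vanish for every $\rho$. The functional would then be zero. We may therefore rescale it so that $\theta=1$.

Now (13) says that $B_\rho\ge0$ on the line $x-y=1$. By homogeneity and continuity, $B_\rho\ge0$ on $\mathbb R^2$, which is (7). ∎

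## D Minimum temperature of the diffusion sampler

We prove Proposition 3. Write the terminal states of the batch as $\sqrt Tz_n$, with $z\sim\mathcal N(0,I_N)$. Let $\bar z$ be the mean of the $z_n$, and set $\zeta_n=z_n-\bar z$ and $\gamma=\phi/\sqrt T$.

Since $\log(\pi_\phi/\pi_{\rm prior})=\phi x_T-T\phi^2/2$, we have

$$w=\operatorname{softmax}(\gamma\zeta),\qquad r_n-\bar r=(1-\alpha\phi)\sqrt T\zeta_n,\qquad\partial_\phi\log\pi_\phi(\tau_n)=\sqrt T(z_n-T\gamma).$$

Consequently,

$$g=T(1-\alpha\phi)\,H(\phi,z),\qquad H(\phi,z)=\sum_nw_n\zeta_n(z_n-T\gamma).$$

Let $h(\phi)=\mathbb E[H(\phi,z)]$, so that $F(\phi)=T(1-\alpha\phi)h(\phi)$.

**Step 1: a formula for $h$.** The vector $\zeta$ is independent of $\bar z$ and has covariance $I-\mathbf 1\mathbf 1^\top/N$. The weights are invariant under shifts of their argument along $\mathbf 1$. Gaussian integration by parts therefore gives

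$$\begin{aligned}\mathbb E[w_n\zeta_n]&=\mathbb E[\partial_nw_n]=\gamma\,\mathbb E[w_n(1-w_n)],\\ \mathbb E[w_n\zeta_n^2]&=\big(1-\tfrac1N\big)\mathbb E[w_n]+\gamma^2\,\mathbb E[w_n(1-w_n)(1-2w_n)].\end{aligned}$$

The term of $H$ containing $\bar z$ has mean zero, so

$$h(\phi)=1-\frac1N-\gamma^2\,\mathbb E\Big[\sum_nw_n(1-w_n)(T-1+2w_n)\Big].\tag{14}$$

**Step 2: the zeros of $h$.** Let $\kappa(\gamma)=\mathbb E\sum_nw_n(1-w_n)$. By (14),

$$1-\tfrac1N-(T+1)\gamma^2\kappa\ \le\ h\ \le\ 1-\tfrac1N-(T-1)\gamma^2\kappa.\tag{15}$$

Since $\kappa\le1-1/N$, we have $h>0$ whenever $\phi^2<T/(T+1)$.

For the other direction, Jensen's inequality gives

$$\mathbb E\log w_1=-\mathbb E\log\sum_me^{\gamma z_m}\ge-\log N-\gamma^2/2.$$

A second application gives

$$\kappa=N(N-1)\,\mathbb E[w_1w_2]\ge N(N-1)\,e^{2\mathbb E\log w_1}\ge\big(1-\tfrac1N\big)e^{-\gamma^2}.$$

At $\gamma^2=y:=1/(T-3)\in(0,1]$, we have $(T-1)ye^{-y}=(1+2y)e^{-y}>1$. The upper bound in (15) is thus negative there.

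Moreover, $\gamma^2\kappa=\gamma\,\mathbb E\sum_nw_n\zeta_n$ is even and nondecreasing in $|\gamma|$. Indeed, $\sum_nw_n\zeta_n$ vanishes at $\gamma=0$, and its derivative in $\gamma$ is the variance of $\zeta$ under $w$. Hence $h<0$ whenever $\phi^2\ge T/(T-3)$.

Finally, for any bounded $G$, the function

$$\mathbb E[G(\gamma z)]=(2\pi\gamma^2)^{-N/2}\int G(v)\,e^{-\|v\|^2/(2\gamma^2)}\,dv$$

is real analytic in $\gamma>0$. By (14), $h$ is even and analytic away from zero. It therefore has finitely many zeros, all satisfying $T/(T+1)\le\phi^2<T/(T-3)$.

**Step 3: the mean flow.** Let $\phi_c$ be the smallest positive zero of $h$, and set $\alpha_c=1/\phi_c$. Step 2 gives the stated bounds on $\alpha_c$. Since $F$ is smooth and $F(0)>0$, the flow increases to the first positive zero of $F$. This zero is $\min(1/\alpha,\phi_c)=1/\max(\alpha,\alpha_c)$.

With uniform weights, or with the weighted baseline, $H$ is replaced by $\sum_nw_n(z_n-\sum_mw_mz_m)^2$. This is almost surely positive, so those flows converge to $1/\alpha$.

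**Step 4: the stochastic iterates.** Assume that $\alpha^2\le1-3/T$, so that $h(1/\alpha)<0$. Let $e_k=1-\alpha\phi_k$, and let $H_k$ be the value of $H$ at iteration $k$. We have $|H(\phi,z)|\le C(1+|\phi|)(1+\|z\|^2)$ for a constant $C=C(T,N)$.

Stop the process when it leaves $[-R,R]$, apply the $L^2$ martingale convergence theorem, and let $R\to\infty$ through the integers. Almost surely on the event that $(\phi_k)$ is bounded, the three series

$$\sum_k\eta_k^2H_k^2,\qquad\sum_k\eta_k\big(H_k-h(\phi_k)\big),\qquad\sum_k\eta_ke_k\big(H_k-h(\phi_k)\big)\tag{16}$$

converge; the first does so because its stopped version has finite expectation. We work on this event. The increments of $\phi_k$ then tend to zero, as do the tails of the accumulated noise.

If $\liminf\phi_k<\limsup\phi_k$, choose a nondegenerate closed interval strictly between them on which $F$ has no zero. The iterates would cross it infinitely often against the sign of $F$. This is impossible once the increments and noise tails are small enough. Thus $\phi_k$ converges.

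It remains to exclude the limit $1/\alpha$. We have $e_0=1$ and

$$e_{k+1}=e_k(1-\alpha T\eta_kH_k).$$

Each factor is almost surely nonzero, because it is a real analytic function of $z$ equal to $1$ at $z=0$. If $\phi_k\to1/\alpha$, then $-\sum_k\eta_kh(\phi_k)=+\infty$. The first two series in (16), together with $\log|1-x|\ge-x-x^2$ for $|x|\le1/2$, then give $\log|e_k|\to+\infty$. This contradicts $e_k\to0$. ∎

## E Instability of tabular policies

We prove Proposition 4. Let $S=\nabla_\phi\log\pi_\phi|_{\phi^\star}$ and $S_n=S(\tau_n)$, and let $\bar S$ be the batch mean. All advantages vanish at $\phi^\star$. Only their derivatives therefore contribute to the Jacobian, even if $\pi_b$ depends on $\phi$. By (1),

$$\nabla F(\phi^\star)=-\alpha J,\qquad J=\mathbb E\Big[\sum_nw_nS_n(S_n-\bar S)^\top\Big].\tag{17}$$

Let $J_\infty=\mathbb E_q[S(S-\mathbb E_{\pi_b}S)^\top]$. Without self-normalization, conditioning as in (12) shows that $J$ is a positive multiple of $J_\infty$. With self-normalization, $J\to J_\infty$ as $N\to\infty$, by the law of large numbers and bounded convergence.

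It suffices to show that $\det J_\infty$ has the sign of $\chi$. Indeed, if $\det J<0$ and $A$ is positive definite, then $\det(AJ)<0$. The matrix $AJ$ then has a negative real eigenvalue, so $-\alpha AJ$ has a positive one.

**Step 1: the span of the scores.** Let $\mathcal V$ be the space of functions of the form $\sum_t\psi(s_t,s_{t+1})$. For a positive Markov policy $\nu$ and a nonterminal state $s$, let $s'$ denote the successor of $s$ in $\tau$, and set

$$\mathcal V_s^\nu=\Big\{\mathbf 1(s\in\tau)\,\xi(s')\ :\ \sum_{s'}\nu(s'\mid s)\,\xi(s')=0\Big\}.$$

By the Markov property, these spaces are orthogonal in $L^2(\nu)$ to each other and to the constants. Together with the constants they span $\mathcal V$. To see this, let $W(s)$ be the expected remaining sum of $\psi$ from $s$ under $\nu$. Then

$$\sum_t\psi(s_t,s_{t+1})=W(s_0)+\sum_t\big[\psi(s_t,s_{t+1})+W(s_{t+1})-W(s_t)\big],$$

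and each bracket has mean zero given $s_t$.

The coordinates of $S$ are $\mathbf 1(s\to s'\in\tau)-\pi^\star(s'\mid s)\mathbf 1(s\in\tau)$, with one child omitted per state. They form a basis of $\bigoplus_s\mathcal V_s^{\pi^\star}$. Hence, with $d=\mathbb E_qS$, the coordinates of $S-d$ form a basis of $\bigoplus_s\mathcal V_s^q$. In particular, $\Sigma=\operatorname{Cov}_q(S)$ is positive definite.

**Step 2: the determinant.** We have $J_\infty=\Sigma+d\,(d-\mathbb E_{\pi_b}S)^\top$, and

$$\operatorname{Cov}_q(S,\pi^\star/q)=-d,\qquad\operatorname{Cov}_q(S,\pi_b/q)=-(d-\mathbb E_{\pi_b}S).$$

Let $\Pi$ be the orthogonal projection in $L^2(q)$ onto $\bigoplus_s\mathcal V_s^q$. The matrix determinant lemma gives

$$\frac{\det J_\infty}{\det\Sigma}=1+(d-\mathbb E_{\pi_b}S)^\top\Sigma^{-1}d=1+\Big\langle\Pi\frac{\pi^\star}q,\ \Pi\frac{\pi_b}q\Big\rangle_{q}.$$

For a Markov policy $\nu$, the projection of $\nu/q$ onto $\mathcal V_s^q$ is

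$$\mathbf 1(s\in\tau)\,\frac{\nu(s)}{q(s)}\left(\frac{\nu(s'\mid s)}{q(s'\mid s)}-1\right).$$

Indeed, this function belongs to $\mathcal V_s^q$. Its inner product with $\mathbf 1(s\in\tau)\xi(s')\in\mathcal V_s^q$ is $\nu(s)\sum_{s'}\nu(s'\mid s)\xi(s')$, the same as that of $\nu/q$.

The inner product of the projections for $\nu=\pi^\star$ and $\nu=\pi_b$ is the term of (9) indexed by $s$. Summing over $s$ gives $\det J_\infty=\chi\det\Sigma$. ∎

To obtain (10), let the prior draw its first $T-1$ symbols from $p$ and its last one uniformly, and set $\mathcal E(x,T)=-\alpha\log p_x$. Then $\pi^\star$ draws all its symbols independently from $p$, and $q$ draws them independently from $q_x\propto p_x^{1/T}m_x^{1-1/T}$. We have $\sum_xp_xm_x/q_x=\Gamma$, so every parenthesis in (9) equals $\Gamma-1$. The prefactor is $1$ at $s_0$, and the prefactors sum to $\Gamma$ on each of the next $T-1$ layers. Thus $\chi=1+(\Gamma-1)\big(1+(T-1)\Gamma\big)$, which is (10).

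## F Exploration by inflating the variance

Let $\pi_\phi$ have kernels $\mathcal N(m_\phi(x_t,t),\sigma_t^2I)$, with fixed variances and bounded $\nabla_\phi m_\phi$. Let $\pi_b$ have the same initial law and the same means, with variances $\tilde\sigma_t^2$. At $\phi^\star$, a behavior trajectory satisfies $x_{t+1}=m_{\phi^\star}(x_t,t)+\tilde\sigma_t\xi_t$ for independent standard Gaussian vectors $\xi_t$. Its score is

$$S=\sum_t\frac{\tilde\sigma_t}{\sigma_t^2}\,\nabla_\phi m_{\phi^\star}(x_t,t)^\top\xi_t .$$

Its importance ratio depends only on the norms $\|\xi_t\|$.

Condition on all these norms across the batch. The weights in (4) are then fixed, and the trajectories remain independent. Each $\xi_t$ is still symmetric and independent of $x_t$, so each $S_n$ has conditional mean zero. The cross terms in (17) vanish, leaving

$$J=\Big(1-\frac1N\Big)\,\mathbb E\Big[\sum_nw_nS_nS_n^\top\Big].$$

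This matrix is symmetric and positive semidefinite, so $-\alpha J$ has no eigenvalue with positive real part.
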